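# A Short Proof of Recovery via Joint Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Joint Basis Pursuit recovers a signal that is $k_1$ sparse in time and $k_2$ sparse in frequency by minimizing a weighted sum of two $\ell_1$ norms. Oymak and Hassibi proved that $O(\max\{k_1,k_2\}\log\log n)$ Gaussian measurements suffice when the supports are periodic and of comparable size. We give a short proof of their theorem that uses no dual certificate. It rests on one estimate: after soft thresholding, a Gaussian vector has a uniformly small Fourier transform. The proof allows arbitrary supports and recovers all signals of the given sparsities from the same matrix. A separate argument removes the $\log\log n$ factor, which gives the optimal order for the Dirac comb.*

***Index Terms*—basis pursuit, compressed sensing, Gaussian width, soft thresholding**

## I. Introduction

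Basis Pursuit (BP) reconstructs a sparse vector $\mathbf x\in\mathbb C^n$ from observations $\mathbf{Ax}$ by minimizing the $\ell_1$ norm. For a $k$ sparse vector it takes on the order of $k\log(n/k)$ Gaussian measurements. Some signals, such as Dirac combs, remain sparse after the Discrete Fourier Transform (DFT) $\mathbf D$ is applied. For these, Oymak and Hassibi [1] proposed Joint Basis Pursuit,

$$\min_{\hat{\mathbf x}}\ \|\hat{\mathbf x}\|_1+\lambda\|\mathbf D\hat{\mathbf x}\|_1\quad\text{s.t.}\quad \mathbf A\hat{\mathbf x}=\mathbf{Ax}.\tag{JBP}$$

(The display in [1] misprints the second norm as $\ell_2$. The abstract and proofs there use $\ell_1$.) Their main theorem shows that, for signals with periodic supports, JBP replaces the logarithm by $\log\log n$. Our purpose is to prove that theorem more simply.

**Background:** The only proof we know is the original one, which constructs a dual certificate. It forms a least squares certificate in each basis, soft thresholds both, and moves each excess to the other basis. This disturbs the values prescribed on the supports, so two correction terms are added, and periodicity makes the corrections exact. Four $\ell_\infty$ norms must then be controlled, using singular value bounds, subgaussian norms of conditioned Gaussians and a Chernoff bound.

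Sums of $\ell_1$ norms were also studied experimentally in [2], and [3]–[5] give lower bounds for general combinations of norms. The alternative to certificates that we follow is Gordon's escape theorem [6], applied to BP in [7] and to general norms in [8].

**Contributions:** We keep one idea from [1], which is to soft threshold in one basis and pass the excess to the other. We apply it once, to a plain Gaussian vector, in order to bound the dual norm of the JBP cost. That norm does not involve the supports, so there are no prescribed values to restore. The certificate, its corrections and the periodicity assumption all disappear, and a single $\ell_\infty$ estimate remains.

The proof consists of Lemma II.2 and Section IV, together with a standard form of the escape theorem that is proved in the appendix. Section V, which removes the $\log\log n$ factor, is not needed for the theorem of [1].

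## II. Problem Setup

Write $[n]=\{1,\dots,n\}$, and let $\mathbf I_S$ be the coordinate projection onto $S\subseteq[n]$. We call $\mathbf x$ *$(k_1,k_2)$ sparse* if $\mathbf x$ and $\mathbf{Dx}$ have at most $k_1$ and $k_2$ nonzero entries respectively. JBP *recovers* $\mathbf x$ if $\mathbf x$ is its unique minimizer. Logarithms are natural. Our recovery guarantees use only that $\mathbf D$ is unitary with entries of modulus $1/\sqrt n$.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ through $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^*\mathbf v)$. A Gaussian vector $\mathbf g$ is *standard* if its real coordinates are independent $N(0,1)$ variables. In $\mathbb C^n$ this gives

$$\mathbb P(|g_j|>t)=e^{-t^2/2}\qquad(t\ge0).\tag{1}$$

The matrix $\mathbf A\in\mathbb C^{m\times n}$ has i.i.d. complex Gaussian entries. Scaling does not affect JBP, so we take its rows to be $\mathbf a_1^*,\dots,\mathbf a_m^*$ with the $\mathbf a_i$ standard.

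For $\lambda>0$, denote the cost, its dual norm and the Gaussian mean of the dual norm by

$$f_\lambda(\mathbf w)=\|\mathbf w\|_1+\lambda\|\mathbf{Dw}\|_1,\qquad f_\lambda^*(\mathbf v)=\max_{f_\lambda(\mathbf w)\le1}\langle\mathbf v,\mathbf w\rangle,\qquad \omega_\lambda=\mathbb E f_\lambda^*(\mathbf g).$$

Since $\langle\mathbf v,\mathbf w\rangle=\langle\mathbf{Dv},\mathbf{Dw}\rangle$, Hölder's inequality can be used in either basis, and

$$f_\lambda^*(\mathbf v)\le\min\{\|\mathbf v\|_\infty,\ \lambda^{-1}\|\mathbf{Dv}\|_\infty\}.\tag{2}$$

### A. Recovery Conditions for JBP

We use the escape theorem in the following form, with relaxed constants.

**Lemma II.1** (Gordon [6]). *Let $T$ be a nonempty set of unit vectors in $\mathbb R^d$. Let $\mathbf g,\mathbf a_1,\dots,\mathbf a_m$ be independent standard Gaussian vectors, and put $\omega(T)=\mathbb E\sup_{\mathbf w\in T}\langle\mathbf g,\mathbf w\rangle$. If $m\ge16\,\omega(T)^2$, then with probability at least $1-e^{-m/25}$ no vector of $T$ is orthogonal to all the $\mathbf a_i$.*

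As in [7], this reduces recovery to the estimate of one expectation.

**Lemma II.2.** *If $m\ge128(k_1+\lambda^2k_2)\,\omega_\lambda^2$, then with probability at least $1-e^{-m/25}$ JBP recovers every $(k_1,k_2)$ sparse signal.*

*Proof.* If $\mathbf z$ is supported on $S$, then for every $\mathbf v$,

$$\|\mathbf z+\mathbf v\|_1-\|\mathbf z\|_1\ge\|\mathbf v\|_1-2\|\mathbf I_S\mathbf v\|_1\ge\|\mathbf v\|_1-2\sqrt{|S|}\,\|\mathbf v\|_2.$$

Put $R=\sqrt{8(k_1+\lambda^2k_2)}$, so that $R\ge2(\sqrt{k_1}+\lambda\sqrt{k_2})$. Using the last display in both bases, every $(k_1,k_2)$ sparse $\mathbf x$ satisfies

$$f_\lambda(\mathbf x+\mathbf w)-f_\lambda(\mathbf x)\ge f_\lambda(\mathbf w)-R\|\mathbf w\|_2.$$

All such signals are therefore recovered if the null space of $\mathbf A$ misses

$$T=\{\mathbf w:\ \|\mathbf w\|_2=1,\ f_\lambda(\mathbf w)\le R\}.$$

We may assume that $T$ is nonempty. Then $0\le\omega(T)\le R\,\omega_\lambda$ by the definition of the dual norm. Every null vector of $\mathbf A$ is orthogonal to all the $\mathbf a_i$, so Lemma II.1 finishes the proof. ∎

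## III. Main Results

The following theorem places no condition on the supports or on their relative size.

**Theorem III.1.** *Let $0<\lambda\le1$ and*

$$m\ge600\,(k_1+\lambda^2k_2)\,\log\!\big(8\lambda^{-2}\log 4n\big).\tag{3}$$

*Then, with probability at least $1-e^{-m/25}$, JBP recovers every $(k_1,k_2)$ sparse signal in $\mathbb C^n$.*

### A. The Theorem of Oymak and Hassibi

Let $S_1,S_2$ be the supports of $\mathbf x$ and $\mathbf{Dx}$, with $|S_1|\le|S_2|$. Theorem III.1 of [1] asserts recovery with high probability in the two cases below, under three further hypotheses:

- $|S_1|\le n/\log n$.
- Each $S_i$ is a union of residue classes modulo $n_i$, where $n=n_1n_2$.
- $|S_2|\le|S_1|\log^\alpha n$ for a constant $0\le\alpha<1$.

We need none of the three.

**Corollary III.2.** *Let $n$ be sufficiently large, $\mathbf x\ne0$ and $|S_1|\le|S_2|$. In each of the following cases, JBP recovers $\mathbf x$ with probability at least $1-e^{-\sqrt n}$.*

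- *$|S_2|\le|S_1|\log\log n$, $\ \lambda=1$ and $m\ge4800\,|S_2|\log\log n$.*
- *$|S_2|\ge|S_1|\log\log n$, $\ \lambda=1/\log n$ and $m\ge4800\,|S_2|$.*

*Proof.* Take $k_i=|S_i|$. For both values of $\lambda$, the logarithmic factor in (3) is at most $4\log\log n$ when $n$ is large. In the first case $k_1+\lambda^2k_2\le2k_2$. In the second case $k_1+\lambda^2k_2\le2k_2/\log\log n$. Hence (3) holds in both.

To bound the failure probability, recall the uncertainty principle $k_1k_2\ge n$ of [9], which follows from

$$\|\mathbf x\|_\infty\le \frac{k_2}{\sqrt n}\|\mathbf{Dx}\|_\infty\le\frac{k_1k_2}{n}\|\mathbf x\|_\infty.$$

It gives $m/25\ge k_2\ge\sqrt n$. ∎

### B. Converse Results

The linear dependence on the sparsity cannot be improved in general. The next lemma is an elementary instance of the lower bounds developed in [3], [4].

**Lemma III.3.** *Let $n=k^2$, and let $\mathbf x$ be the indicator vector of $\{j\in[n]:j\equiv1 \pmod k\}$. For any fixed $\lambda>0$, JBP recovers $\mathbf x$ with probability at most $m/k$.*

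*Proof.* Let $\mathbf P$ be the orthogonal projection onto the range of $\mathbf A^*$. Then $\mathbf{Px}$ is feasible. Since $\mathbf{Dx}=\mathbf x$, recovery implies

$$(1+\lambda)k=f_\lambda(\mathbf x)\le f_\lambda(\mathbf{Px})\le(1+\lambda)\sqrt n\,\|\mathbf{Px}\|_2,$$

so $\|\mathbf{Px}\|_2\ge1$. By unitary invariance, $\mathbb E\|\mathbf{Px}\|_2^2\le(m/n)\|\mathbf x\|_2^2=m/k$. Now apply Markov's inequality. ∎

## IV. Proof of Theorem III.1

By Lemma II.2, it remains to bound $\omega_\lambda$. We split $\mathbf g$ into a part that is bounded in time and a part that is small in frequency.

### A. Construction of the Splitting

For $t>0$, let $\eta_t$ be entrywise soft thresholding: $\eta_t(z)=0$ if $|z|\le t$, and $\eta_t(z)=z-tz/|z|$ otherwise. Put $\mathbf b=\eta_t(\mathbf g)$. Then $\|\mathbf g-\mathbf b\|_\infty\le t$, so the triangle inequality and (2) give

$$\omega_\lambda\le t+\lambda^{-1}\,\mathbb E\|\mathbf{Db}\|_\infty.\tag{4}$$

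### B. Probabilistic Analysis

Let $\sigma=\|\mathbf b\|_2/\sqrt n$. By (1),

$$\mathbb E\sigma^2=\mathbb E|b_1|^2=\int_0^\infty2s\,e^{-(t+s)^2/2}\,ds\le2e^{-t^2/2}.\tag{5}$$

The entries of $\mathbf b$ are independent and symmetric. Hence $\mathbf b$ has the same law as $\mathbf b'=(\varepsilon_jb_j)_j$, where the $\varepsilon_j$ are independent uniform signs. We condition on $\mathbf b$ and use the usual exponential moment bound for a maximum.

Let $X_1,\dots,X_{4n}$ be the real and imaginary parts of the entries of $\pm\mathbf{Db}'$. Each has the form $\sum_j\varepsilon_jc_j$ with real $c_j$ and $|c_j|\le|b_j|/\sqrt n$. Jensen's inequality and $\cosh u\le e^{u^2/2}$ give, for every $s>0$,

$$\exp\big(s\,\mathbb E_\varepsilon\max_lX_l\big)\le\sum_l\mathbb E_\varepsilon e^{sX_l}\le4n\,e^{s^2\sigma^2/2}.$$

Taking logarithms and optimizing over $s$ yields $\mathbb E_\varepsilon\max_lX_l\le\sigma\sqrt{2\log4n}$. Since $\|\mathbf{Db}'\|_\infty\le\sqrt2\max_lX_l$, we obtain from (5) that

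$$\mathbb E\|\mathbf{Db}\|_\infty\le2\sqrt{\log4n}\ \mathbb E\sigma\le\sqrt{8\log4n}\ e^{-t^2/4}.\tag{6}$$

Choose $t^2=2\log(8\lambda^{-2}\log4n)$. Then $t>2$, and the right side of (6) equals $\lambda$. By (4), $\omega_\lambda\le t+1\le3t/2$, so

$$128\,\omega_\lambda^2\le576\log(8\lambda^{-2}\log4n).$$

Thus (3) implies the hypothesis of Lemma II.2. This proves Theorem III.1, and with it the theorem of [1]. ∎

## V. Extension to a Dimension-Free Bound

The dimension entered (3) only through the maximum in (6). It can be removed altogether.

**Theorem V.1.** *The conclusion of Theorem III.1 also holds if $0<\lambda\le1$ and*

$$m\ge1600\,(k_1+\lambda^2k_2)\log(9/\lambda).$$

For $k_1\le k_2$, the weight $\lambda=\sqrt{k_1/k_2}$ gives $m=O(k_1\log(2k_2/k_1))$. This is the BP rate with $n$ replaced by $2k_2$. Together with Lemma III.3, it shows that the Dirac comb needs $\Theta(k)$ measurements. The factor $\log\log k$, which appeared consistent with the simulations in [1], is therefore absent asymptotically.

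The idea is to threshold the excess again in the other basis. Repeated truncation is a known device [10], [11], and it appears in recent work on subsampled unitary matrices [12]. Here it is expressed as a single self-bounding inequality. We first compare the excess with a Gaussian vector on a small random support, using the rotation argument of Maurey and Pisier [13].

**Lemma V.2.** *Let $\nu$ be a norm on $\mathbb C^n$, and let $\mathbf B\in\mathbb C^{n\times n}$ have operator norm at most $1$. Let $\mathbf g,\mathbf h$ be independent standard Gaussian vectors, $t>0$ and $J=\{l:|(\mathbf{Bg})_l|>t\}$. Then*

$$\mathbb E\,\nu(\eta_t(\mathbf{Bg}))\le\frac\pi2\,\mathbb E\,\nu(\mathbf I_J\mathbf h).$$

*Proof.* The scalar map $\eta_t$ is odd and Lipschitz. Its real derivative vanishes for $|z|<t$ and has singular values $1$ and $1-t/|z|$ for $|z|>t$. Hence $F(\mathbf v)=\eta_t(\mathbf{Bv})$ is almost surely differentiable at $\mathbf g$. Its derivative $\mathbf L=F'(\mathbf g)$ is a real linear contraction whose values are supported on $J$.

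Put $\mathbf g_\theta=\mathbf g\cos\theta+\mathbf h\sin\theta$. For each $\theta$, the pair $(\mathbf g_\theta,\dot{\mathbf g}_\theta)$ has the law of $(\mathbf g,\mathbf h)$. The curve $F(\mathbf g_\theta)$, $0\le\theta\le\pi$, is Lipschitz and joins $F(\mathbf g)$ to $-F(\mathbf g)$. By Fubini's theorem, almost surely the chain rule applies for almost every $\theta$. Therefore

$$2\,\mathbb E\,\nu(F(\mathbf g))\le\int_0^\pi\mathbb E\,\nu\big(F'(\mathbf g_\theta)\dot{\mathbf g}_\theta\big)\,d\theta=\pi\,\mathbb E\,\nu(\mathbf{Lh}).$$

Now condition on $\mathbf g$. As real matrices, $\mathbf{LL}^T\preceq\mathbf I_J$. So $\mathbf I_J\mathbf h$ has the law of $\mathbf{Lh}$ plus an independent centered Gaussian vector, and Jensen's inequality gives $\mathbb E\,\nu(\mathbf{Lh})\le\mathbb E\,\nu(\mathbf I_J\mathbf h)$. ∎

*Proof of Theorem V.1.* Put $\mathbf U_1=\mathbf I$ and $\mathbf U_2=\mathbf D$, and recall that $f_1^*$ is the dual norm for the weight $1$. Let $K$ be the least constant such that

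$$\mathbb Ef_1^*(\mathbf U_i^*\mathbf I_S\mathbf g)\le K\,(|S|/n)^{1/4}\quad\text{for all } i\in\{1,2\},\ S\subseteq[n].\tag{7}$$

There are finitely many pairs $(i,S)$, so $K$ is finite and equality holds for some pair with $S$ nonempty.

Suppose that $\mathbf B$ is a contraction whose rows all have squared norm $\delta>0$. By (1), $\mathbb E|J|/n=e^{-t^2/(2\delta)}$. Lemma V.2, (7) and Jensen's inequality then give, for $j=1,2$,

$$\mathbb Ef_1^*\big(\mathbf U_j^*\eta_t(\mathbf{Bg})\big)\le\frac\pi2K\,\mathbb E\big[(|J|/n)^{1/4}\big]\le\frac\pi2K\,e^{-t^2/(8\delta)}.\tag{8}$$

We use (8) twice. First take a pair $(i,S)$ with $S$ nonempty and equality in (7). Let $j$ be the other index and $\mathbf B=\mathbf U_j\mathbf U_i^*\mathbf I_S$. Since $\mathbf U_j\mathbf U_i^*$ is $\mathbf D$ or $\mathbf D^*$, every row of $\mathbf B$ has squared norm $\delta=|S|/n$. Write

$$\mathbf U_i^*\mathbf I_S\mathbf g=\mathbf U_j^*\big(\mathbf{Bg}-\eta_t(\mathbf{Bg})\big)+\mathbf U_j^*\eta_t(\mathbf{Bg}).$$

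Apply (2) to the first term and (8) to the second, with $t=4\delta^{1/4}$. This gives

$$K\delta^{1/4}\le4\delta^{1/4}+\frac\pi2K\,e^{-2/\sqrt\delta}\le\Big(4+\frac K4\Big)\delta^{1/4}.$$

The last step uses $e^{-2/\sqrt\delta}\le e^{-2}\sqrt\delta\le e^{-2}\delta^{1/4}$ for $0<\delta\le1$, and $\frac\pi2e^{-2}<\frac14$. Hence $K\le16/3$, and $\frac\pi2K<9$.

Next take $\mathbf B=\mathbf I$, $j=1$ and $t^2=8\log(9/\lambda)$, so that $t>4$. Since $f_\lambda\ge\lambda f_1$, we have $f_\lambda^*\le\lambda^{-1}f_1^*$. By (2) and (8),

$$\omega_\lambda\le t+\lambda^{-1}\,\mathbb Ef_1^*(\eta_t(\mathbf g))\le t+9\lambda^{-1}e^{-t^2/8}=t+1\le5t/4.$$

Thus $128\,\omega_\lambda^2\le1600\log(9/\lambda)$, and Lemma II.2 applies. ∎

## VI. Appendix

For completeness we prove Lemma II.1. The argument follows [14] and [15, Section 5], with the contraction step from [16]. The one result we quote is Gaussian concentration [17, Theorem 5.6]: if $Z$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(Z\ge\mathbb EZ+r)\le e^{-r^2/(2\ell^2)}$ for all $r>0$.

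*Proof of Lemma II.1.* Let $\mu=\sqrt{2/\pi}$, which equals $\mathbb E|\langle\mathbf a_i,\mathbf w\rangle|$ for every $\mathbf w\in T$. Set

$$Z=\sup_{\mathbf w\in T}\sum_{i=1}^m\big(\mu-|\langle\mathbf a_i,\mathbf w\rangle|\big).$$

If a vector of $T$ is orthogonal to all the $\mathbf a_i$, then $Z=\mu m$. Introduce independent copies $\mathbf a_i'$ and independent uniform signs $\varepsilon_i$. By Jensen's inequality and symmetry,

$$\mathbb EZ\le\mathbb E\sup_{\mathbf w\in T}\sum_i\varepsilon_i\big(|\langle\mathbf a_i',\mathbf w\rangle|-|\langle\mathbf a_i,\mathbf w\rangle|\big)\le2\,\mathbb E\sup_{\mathbf w\in T}\sum_i\varepsilon_i|\langle\mathbf a_i,\mathbf w\rangle|.$$

For any bounded real functions $u,v$ on $T$,

$$\begin{aligned}\sup(u+|v|)+\sup(u-|v|)&\le\sup_{\mathbf w,\mathbf w'}\big(u(\mathbf w)+u(\mathbf w')+|v(\mathbf w)-v(\mathbf w')|\big)\\&=\sup(u+v)+\sup(u-v),\end{aligned}$$

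where the equality holds because $\mathbf w$ and $\mathbf w'$ can be exchanged. Averaging over one sign at a time, we may therefore remove the absolute values in the bound for $\mathbb EZ$. Since $\sum_i\varepsilon_i\mathbf a_i$ has the law of $\sqrt m\,\mathbf g$,

$$\mathbb EZ\le2\sqrt m\,\omega(T)\le m/2.$$

By the Cauchy–Schwarz inequality, $Z$ is a $\sqrt m$-Lipschitz function of $(\mathbf a_1,\dots,\mathbf a_m)$. Hence

$$\mathbb P(Z\ge\mu m)\le e^{-(\mu-1/2)^2m/2}\le e^{-m/25}.\qquad∎$$
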